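\documentclass[12pt,a4paper,headings=small,oneside]{scrartcl}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ex}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fk}{\mathfrak k}
\newcommand{\fp}{\mathfrak p}
\newcommand{\fa}{\mathfrak a}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
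\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Unimodal Losses on Circles and Symmetric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We call a loss function unimodal if the expected loss has a connected set of minimizers for every distribution. For the losses studied here, this is equivalent to the absence of non-global local minima. On the real line, every convex loss is unimodal. We show that compact parameter spaces are rigid instead. On the circle, every continuous unimodal location loss defines a generalized circular mean, so no such loss defines a rotation equivariant quantile or expectile. On a compact homogeneous space, an invariant loss has a bounded number of local minima if and only if it defines an extrinsic functional. Our main result classifies the unimodal invariant losses on all compact symmetric spaces, for arbitrary data spaces. They exist exactly on the symmetric $R$-spaces, and they are exactly the losses that are sums of sinusoids in the principal angles. In particular, least squares is the only residual loss that fits subspaces or rotations without spurious minima.
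\end{abstract}

\section{Introduction} \label{sec1}

Means, quantiles, expectiles \citep{NP:1987} and many robust measures of location on the real line minimize the expectation of a convex loss. Their minimizers form an interval, and every local minimizer is global. For directions, axes, rotations and subspaces, the parameter space is a compact manifold and convexity is not available. Intrinsic means can then be non-unique, as analysed on the circle by \citet{HH:2015} and in general spaces by \citet{HL:2026}. Non-global local minima are a practical obstacle for means in orbit spaces \citep{MNW:2026} and for robust subspace estimation \citep{LM:2018}.

Some non-uniqueness cannot be avoided, because a continuous averaging rule on all distributions would contract the space to a point; compare \citet{Ch:1980}. The most one can ask for is that the set of minimizers is always \emph{connected}, so that the estimator never jumps between separated candidates. The circular mean has this property, since its minimizers form either one point or the whole circle.

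Our starting point is the circular expectile of \citet{Kl:2026}. It minimizes an asymmetrically weighted chord loss, and it is unique under mild assumptions although the criterion is not convex. The criterion, however, cuts the circle opposite the mean direction, so the loss itself depends on the distribution. It is natural to ask whether this reference direction can be dispensed with. More generally, which fixed losses on a compact space are as well behaved as the chord loss?

We give three answers. On the circle, and without any invariance assumption, only generalized circular means qualify (Theorem~\ref{thm:circle}). On every compact homogeneous space, the number of local minima of an invariant loss is bounded if and only if the loss has finite rank (Theorem~\ref{thm:rank}). On every compact symmetric space, we determine all invariant losses with connected minimizer sets (Theorem~\ref{thm:main}, the main result). The losses are only assumed to be continuous. In the last two results the data may live in any space on which the group acts, which covers fitting problems as well as location problems.

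The closest earlier work is geometric. A submanifold of Euclidean space has the two-piece property if its intersections with half-spaces are connected; see \citet{Ba:1970}, \citet{Ku:1970} and \citet{CR:1985}. The jet argument in Theorem~\ref{thm:rank} adapts Kuiper's bound for the codimension of such submanifolds. \citet{TK:1968} showed that the standard embeddings of $R$-spaces have this property. \citet{Ke:1972} proved the converse for spherical representations of irreducible symmetric spaces. For an irreducible space and the chord loss of one such representation, Theorem~\ref{thm:main} amounts to Kelly's theorem. We go beyond it by allowing arbitrary continuous losses, by imposing a condition on global minimizers only, and by treating all compact symmetric spaces, including reducible ones and those with flat factors. Our proof uses no classification and exhibits the competing minima explicitly. The lattice condition that emerges is the one by which \citet{Lo:1985} characterized symmetric $R$-spaces. \citet{EHQ:2022} construct the standard embedding from this condition, and the sufficiency part of Theorem~\ref{thm:main} is close to their work.

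We first fix notation for M-functionals and extrinsic means. Section~\ref{sec2} defines unimodal losses and settles the circle. Section~\ref{sec3} treats homogeneous spaces. Section~\ref{sec4} contains the classification and its applications. Two auxiliary proofs are deferred to the appendix.

\subsection{M-functionals}

Let $M$ be a compact connected manifold without boundary, of dimension $d\ge1$, and let $\X$ be a set. A \emph{loss} is a function $L:\X\times M\to\R$ such that $L(x,\cdot)$ is continuous for every $x$. Let $\cP$ be the set of finitely supported distributions on $\X$, that is, of weighted samples. For $P\in\cP$, put
\[
R_P(\nu)=\Ex_P L(X,\nu), \qquad T(P)=\argmin_{\nu\in M}R_P(\nu).
\]
We call $L$ a \emph{location loss} if $\X=M$ and $T(\delta_x)=\{x\}$ for all $x$. We call $L$ \emph{separating} if for all $\nu\ne\nu'$ there is an $x$ with $L(x,\nu)\neq L(x,\nu')$. Location losses are separating.

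If a compact group $G$ acts on $\X$ and continuously on $M$, then $L$ is \emph{invariant} if $L(gx,g\nu)=L(x,\nu)$, and $T$ is \emph{equivariant} if $T(gP)=gT(P)$. Integrals over $G$ refer to the Haar probability measure.

\subsection{Extrinsic means}

Let $\Phi$ embed $M$ into a sphere about the origin of a Euclidean space, and let $\Psi$ map $\X$ into the same space. For the loss
\begin{align} \label{extrinsic}
L(x,\nu)=a(x)-\langle\Psi(x),\Phi(\nu)\rangle,
\end{align}
the set $T(P)$ consists of those $\nu$ for which $\Phi(\nu)$ is closest to $\Ex_P\Psi(X)$. We call such a functional \emph{extrinsic}. For $\X=M$ and $\Psi=\Phi$, it is the extrinsic mean of \citet{HL:1998} and \citet{BP:2003}, which minimizes the expected squared chord distance $\|\Phi(X)-\Phi(\nu)\|^2$. The choice $\Phi(\nu)=e^{i\nu}$ gives the circular mean.

\section{Unimodal losses} \label{sec2}

To count local minima of functions that are merely continuous, we use a notion that is stable under perturbation.

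\begin{definition} \label{def:unimodal}
A loss is \emph{unimodal} if $T(P)$ is connected for every $P\in\cP$.

A \emph{well} of $f\in C(M)$ is a nonempty open set $U$ with $\min_{\overline U}f<\min_{\partial U}f$, where $\min\emptyset=\infty$. Let $m(f)$ be the supremum of the number of pairwise disjoint wells of $f$, and put $m(L)=\sup_{P\in\cP}m(R_P)$.
\end{definition}

\begin{remark}
\begin{enumerate}[label=(\roman*)]
\item
Every well contains a local minimizer. For a Morse function, $m(f)$ is the number of local minimizers.
\item
A well of $f$ is also a well of every function uniformly close to $f$. Hence, if $R_P$ has $k$ disjoint wells, then almost surely so does the empirical criterion of every sufficiently large iid sample from $P$.
\end{enumerate}
\end{remark}

\subsection{Basic properties}

Let $\cC$ be the uniform closure of $\{c+tR_P: c\in\R,\ t>0,\ P\in\cP\}$. This is a closed convex cone, and by the preceding remark
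\begin{align} \label{closure}
m(f)\le m(L) \qquad\text{for all } f\in\cC .
\end{align}
The following condition holds for every location loss, with $h_\nu=L(\nu,\cdot)-L(\nu,\nu)$:
\begin{align} \label{exposed}
\text{for each }\nu\in M\text{ there is }h_\nu\in\cC\text{ with }h_\nu(\nu)=0\text{ and }h_\nu>0\text{ on }M\setminus\{\nu\}.
\end{align}

\begin{proposition} \label{prop:equiv}
Under \eqref{exposed}, the following statements are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $L$ is unimodal.
\item For every $P\in\cP$, every local minimizer of $R_P$ is global.
\item $m(L)=1$.
\end{enumerate}
They imply that $\{f\le c\}$ is connected for all $f\in\cC$ and $c\in\R$.
\end{proposition}

The proof is in the appendix. The next lemma shows that equivariance of the functional is as good as invariance of the loss.

\begin{lemma} \label{lem:average}
Assume that $T$ is equivariant and that $(g,\nu)\mapsto L(gx,\nu)$ is continuous for every $x$. Then $\bar L(x,\nu)=\int L(gx,g\nu)\,dg$ is an invariant loss with the same functional $T$. If $G$ is transitive on $M$ and some $T(P)$ is a singleton, then $\bar L$ is separating.
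\end{lemma}

\begin{proof}
The expected loss is $\int R_{gP}(g\nu)\,dg$. For each $g$, the integrand is minimal exactly on $g^{-1}T(gP)=T(P)$, and hence so is the integral. Under the additional assumptions, every $\nu$ is the unique minimizer for some $gP$.
\end{proof}

\subsection{The circle}

\begin{theorem}[Unimodal losses on the circle] \label{thm:circle}
A jointly continuous location loss on $S^1$ is unimodal if and only if
\begin{align} \label{gen-mean}
L(x,\nu)=a(x)-\langle u(x),\Phi(\nu)\rangle,
\end{align}
where $a:S^1\to\R$ and $u:S^1\to\R^2$ are continuous, and $\Phi$ is a homeomorphism from $S^1$ onto the boundary of a strictly convex body in $\R^2$. If, in addition, $T$ is rotation equivariant, then $T$ is the circular mean.
\end{theorem}

\begin{proof}
Under \eqref{gen-mean}, the set $T(P)$ is the whole circle if $\Ex_Pu(X)=0$, and a single point otherwise. Conversely, let $L$ be unimodal. Let $\mathcal U$ be the set of continuous functions on $S^1$ whose sublevel sets $\{f\le c\}$ are all connected. Then $\cC\subset\mathcal U$ by Proposition~\ref{prop:equiv}. Write $\hat f=\int_{-\pi}^{\pi}f(\nu)e^{i\nu}\,d\nu$.

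\medskip\noindent
\emph{Step 1: if $f\in\mathcal U$ is not constant, then $\hat f\ne0$.}

This is the simplest case of the Sturm--Hurwitz argument. Let $c$ be the average of $f$. The set $\{f\le c\}$ is a proper closed arc, with centre $\vartheta$ and half-length $\delta$, say. The function $p(\nu)=\cos(\nu-\vartheta)-\cos\delta$ is nonnegative on this arc and negative elsewhere. Hence $\int(f-c)p<0$. If $\hat f=0$, this integral would vanish.

\medskip\noindent
\emph{Step 2: a winding number.}

Put $h_x=L(x,\cdot)-L(x,x)$ and $k_x=1-\cos(\cdot-x)$. For $0<t<1$, define
\[
h_{x,t}=\min\Big\{\frac{h_x}{1-t},\,\frac{k_x}{t}\Big\}.
\]
A nonempty sublevel set of $h_{x,t}$ is the union of two connected sets containing $x$. Thus $h_{x,t}\in\mathcal U$, and it is not constant. Both $h_x(\nu)$ and $k_x(\nu)$ are jointly continuous and vanish exactly on the diagonal. Therefore $h_{x,t}(\nu)$ converges uniformly in $(x,\nu)$ to $h_x(\nu)$ as $t\downarrow0$, and to $k_x(\nu)$ as $t\uparrow1$. By Step~1, the loop $x\mapsto\hat h_x$ is homotopic in $\C\setminus\{0\}$ to $x\mapsto\hat k_x=-\pi e^{ix}$. Consequently, it meets every ray from the origin.

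\medskip\noindent
\emph{Step 3: the dimension of $\cC$.}

Given $x$, Step~2 provides $x'$ and $t>0$ with $\hat h_x+t\hat h_{x'}=0$. By Step~1, $h_x+th_{x'}$ is constant, so $-h_x\in\cC$. Hence $\cC$ is a linear space. The real linear map $f\mapsto\hat f$ from $\cC$ to $\C$ is onto, and its kernel consists of the constants. Thus $\cC$ has a basis $1,\Phi_1,\Phi_2$, and \eqref{gen-mean} holds with $\Phi=(\Phi_1,\Phi_2)$ and continuous $a,u$.

Since $x$ is the unique maximizer of $\langle u(x),\Phi(\cdot)\rangle$, the map $\Phi$ is injective, and each $\Phi(x)$ is an exposed point of the convex body $\conv\Phi(S^1)$. A continuous injection of a circle into a circle is onto. So $\Phi(S^1)$ is the whole boundary, and the body is strictly convex.

\medskip\noindent
\emph{Step 4: the equivariant case.}

By Lemma~\ref{lem:average}, we may assume that $L$ is invariant. Then the three-dimensional space $\cC$ is rotation invariant, so it is spanned by $1$, $\cos k\nu$ and $\sin k\nu$ for some $k\geq1$. Injectivity of $\Phi$ gives $k=1$. Since $L$ is an invariant location loss, $L(x,\nu)=c+w(1-\cos(x-\nu))$ with $w>0$.
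\end{proof}

\begin{remark}
This answers the question about circular expectiles. A rotation equivariant functional other than the circular mean cannot be defined by a fixed continuous location loss unless some weighted sample has a disconnected set of minimizers. Some further device, such as the reference direction of \citet{Kl:2026}, is therefore necessary.
\end{remark}

In higher dimensions, no such rigidity holds without invariance.

\begin{example} \label{ex:sphere}
On $S^2$, let $L(x,\nu)=\|x-\nu\|^2+\psi(x_3-\nu_3)$, where $\psi\ge0$ is convex and $\psi(0)=0$. For instance, $\psi$ may be a quantile or expectile loss. Put $b=\Ex_P(X_1,X_2)$. Minimizing $R_P$ over the circle $\nu_3=t$ leaves a convex function of $t$ minus $2\|b\|\sqrt{1-t^2}$. If $b\ne0$, the minimizer is unique. If $b=0$, the minimizers form a possibly degenerate zone of latitudes. Hence $L$ is unimodal for every such $\psi$.
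\end{example}

\section{Invariant losses on homogeneous spaces} \label{sec3}

From now on, a compact connected Lie group $G$ acts smoothly and transitively on $M$, and $K$ is the stabilizer of a point $o$. The loss $L$ is invariant and separating. Let $V\subset C(M)$ be the closed linear span of the constants and all functions $L(x,\cdot)$. We call $\dim V-1$ the \emph{rank} of $L$.

\begin{lemma} \label{lem:linear}
One has $\cC=V$. Moreover, $V$ contains a finite-dimensional invariant subspace $F\ni1$ whose evaluation map $\Phi_F:M\to F^*$ is a smooth embedding. Condition \eqref{exposed} holds.
\end{lemma}

\begin{proof}
The map $g\mapsto L(gx,\cdot)=L(x,g^{-1}\,\cdot)$ is continuous from $G$ to $C(M)$. For a continuous probability density $\psi$ on $G$, therefore,
\[
\int\big(\|\psi\|_\infty-\psi(g)\big)L(gx,\cdot)\,dg\in\cC .
\]
By transitivity, $\int L(gx,\cdot)\,dg$ is constant. Hence $-\int\psi(g)L(gx,\cdot)\,dg\in\cC$. Letting $\psi$ concentrate at the identity gives $-L(x,\cdot)\in\cC$, so $\cC=V$.

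By the Peter--Weyl theorem, the finite-dimensional invariant subspaces $F\subset V$ consist of smooth functions and have dense union. Since $V$ separates points, the stabilizers of the vectors $\Phi_F(o)$ intersect in $K$. Closed subgroups of $G$ satisfy the descending chain condition, so one of these stabilizers equals $K$. The corresponding $\Phi_F$ is injective and equivariant, hence an embedding. For an invariant inner product, $\|\Phi_F\|$ is constant. Thus $h_\nu=\|\Phi_F(\cdot)-\Phi_F(\nu)\|^2$ belongs to $F$ and satisfies \eqref{exposed}.
\end{proof}

\begin{theorem}[Bounded multimodality] \label{thm:rank}
The following statements are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $m(L)<\infty$.
\item $L$ has finite rank.
\item $L$ has the extrinsic form \eqref{extrinsic}, with $\Phi$ and $\Psi$ equivariant for a finite-dimensional orthogonal representation of $G$.
\end{enumerate}
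Moreover,
\begin{align} \label{kuiper}
\dim V\le \binom{d+2}{2}\,m(L).
\end{align}
In particular, a unimodal loss has rank at most $d(d+3)/2$.
\end{theorem}

\begin{proof}
\emph{Proof of \eqref{kuiper}, and (a) implies (b).}
Assume $m(L)<\infty$, and let $F\subset V$ be any finite-dimensional invariant subspace that contains the one from Lemma~\ref{lem:linear}. Almost every height function on an embedded manifold is a Morse function, so Morse functions are dense in $F$. Choose a Morse function $f\in F$ with the largest possible number $k$ of local minimizers, and call them $\nu_1,\dots,\nu_k$. By \eqref{closure}, $k\le m(L)$.

Suppose that $\dim F>k\binom{d+2}{2}$. Then some nonzero $q\in F$ vanishes at each $\nu_j$ together with its first and second derivatives. Changing its sign if necessary, we may assume that $q$ is negative somewhere. For every $t$, the points $\nu_j$ are nondegenerate local minimizers of $f+tq$, with values $f(\nu_j)$. For large $t$, the global minimum of $f+tq$ lies below all these values. A Morse function in $F$ close to $f+tq$ then has at least $k+1$ local minimizers, a contradiction. Hence $\dim F\le k\binom{d+2}{2}$. Since such spaces $F$ have dense union, \eqref{kuiper} follows.

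\medskip\noindent
\emph{(b) implies (c).}
Give the space $V^0$ of functions in $V$ with integral zero its $L^2$ inner product. Let $\Phi(\nu)\in V^0$ represent evaluation at $\nu$. Let $a(x)$ be the average of $L(x,\cdot)$, and put $\Psi(x)=a(x)-L(x,\cdot)$. Then \eqref{extrinsic} holds, and $\Phi$ is an embedding into a sphere by Lemma~\ref{lem:linear}.

\medskip\noindent
\emph{(c) implies (a).}
The set $\Phi(M)$ is an orbit of a compact linear group, hence real algebraic. The pairs $(f,z)$ such that $z$ is a strict local minimizer of the affine function $f$ on $\Phi(M)$ form a semialgebraic set. The finite fibres of a semialgebraic family have bounded cardinality \citep{BCR:1998}. So Morse height functions have at most $k_0$ local minimizers, for some $k_0$. They are dense among the height functions, and hence $m(L)\le k_0$.
\end{proof}

\begin{remark}
\begin{enumerate}[label=(\roman*)]
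\item
The bound \eqref{kuiper} is attained by the loss $1-\langle x,\nu\rangle^2$ for axial data in $\R P^d$.
\item
Losses of finite rank are real analytic in $\nu$. Thus a single point of non-analyticity, as for the squared geodesic distance or for median, Huber and expectile type losses, forces the number of local minima to be unbounded over samples.
\end{enumerate}
\end{remark}

\section{Classification on symmetric spaces} \label{sec4}

Let $M$ be a compact connected Riemannian symmetric space, and let $G$ act on $M$ as the identity component of the isometry group. Factoring out the kernel of this action does not change $V$, so we describe $M$ as if the action were effective.

We recall some standard structure \citep{He:1978}. Let $\fg=\fk\oplus\fp$ be the decomposition of the Lie algebra under the involution $\sigma$, and fix an inner product on $\fg$ that is invariant under $G$ and $\sigma$. Let $\fa\subset\fp$ be a maximal abelian subspace, of dimension $r$, and let $W$ be the Weyl group. The flat torus $A=\exp(\fa)o$ equals $\fa/\Gamma$, where $\Gamma=\{H\in\fa:\exp(H)o=o\}$ is the \emph{unit lattice}. Any two points of $M$ lie in a common translate $gA$, and $M=KA$. The frequencies of functions on $A$ form the dual lattice
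\[
\Lambda=\{\mu\in\fa^*:\ \mu(\Gamma)\subset2\pi\Z\}.
\]

\begin{definition}
A \emph{frame} is a $W$-invariant set $B=\{\pm\theta_1,\dots,\pm\theta_r\}$ such that $\theta_1,\dots,\theta_r$ is a $\Z$-basis of $\Lambda$. Given a frame, let $V_B$ be the space of all $f\in C(M)$ such that, for every $g\in G$,
\begin{align} \label{sinusoids}
f(g\exp(H)o)=c+\sum_{j=1}^r\big(a_j\cos\theta_j(H)+b_j\sin\theta_j(H)\big),\qquad H\in\fa,
\end{align}
with coefficients depending on $f$ and $g$.
\end{definition}

The $\theta_j$ identify $A$ with $(\R/2\pi\Z)^r$, and we think of them as principal angles. A frame exists if and only if $\Gamma$ is a cubic lattice for some $G$-invariant metric on $M$. Indeed, $W$ permutes the shortest vectors of a cubic lattice. Conversely, the inner product that makes a frame orthonormal is $W$-invariant, and every $W$-invariant inner product on $\fa$ comes from an invariant metric. By the theorem of \citet{Lo:1985}, the spaces with this property are exactly the \emph{symmetric $R$-spaces}.

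\begin{theorem}[Classification of unimodal losses] \label{thm:main}
Let $M$ be a compact connected symmetric space.
\begin{enumerate}[label=(\alph*)]
\item
An invariant separating loss $L$, on any data space $\X$, is unimodal if and only if there is a frame $B$ such that $L(x,\cdot)\in V_B$ for all $x\in\X$.
\item
The unimodal invariant location losses are exactly the functions
\begin{align} \label{main-loss}
L(go,g\exp(H)o)=c+\sum_{j=1}^r w_j\big(1-\cos\theta_j(H)\big),
\end{align}
where $B$ is a frame, $c\in\R$, and the weights $w_j>0$ are constant on the $W$-orbits of the pairs $\pm\theta_j$. Each of them equals $c+\frac12\|\Phi(x)-\Phi(\nu)\|^2$ for an equivariant embedding $\Phi$, and so defines an extrinsic mean.
\item
A unimodal invariant separating loss exists if and only if $M$ is a symmetric $R$-space.
\item
If $W$ acts irreducibly on $\fa$, then there is at most one frame, and the unimodal invariant location loss is unique up to an increasing affine transformation.
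\end{enumerate}
\end{theorem}

By Lemma~\ref{lem:average}, the theorem also describes all equivariant functionals with connected values that come from a jointly continuous loss and are single-valued for at least one distribution. The loss itself need not be invariant.

\subsection{Extremal functions}

We use the Cartan--Helgason theorem in the following form; see \citet[Ch.~V]{He:1984}, and \citet{Ta:1994} for general compact symmetric pairs. The irreducible invariant subspaces of $C(M,\C)$ are pairwise inequivalent and are indexed by the dominant elements $\lambda\in\Lambda$. They have the form
\[
V_\lambda=\{go\mapsto\ell(gv_\lambda):\ \ell\in\mathcal H_\lambda^*\},
\]
where $\mathcal H_\lambda$ is an irreducible unitary representation with a $K$-fixed unit vector $v_\lambda$. Call $\mu$ a weight if $\exp(H)$ acts by $e^{i\mu(H)}$ on some nonzero vector, for all $H\in\fa$. The weights of $\mathcal H_\lambda$ lie in $\conv(W\lambda)$. The component $v_{\lambda,\mu}$ of $v_\lambda$ of weight $\mu$ is nonzero for every $\mu\in W\lambda$.

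Since $\exp\Gamma\subset K$, a component $v_{\lambda,\mu}$ can be nonzero only if $\mu\in\Lambda$. Hence
\begin{align} \label{freq}
\text{functions in }V_\lambda\text{ have frequencies on }A\text{ in }\Lambda\cap\conv(W\lambda).
\end{align}
For $\mu\in W\lambda$, let $\ell_\mu$ be the linear form that vanishes on the orthogonal complement of $v_{\lambda,\mu}$ and satisfies $\ell_\mu(v_\lambda)=1$. Put $f_\mu(go)=\ell_\mu(gv_\lambda)$. Then $f_\mu\in V_\lambda$, and
\begin{align} \label{eigen}
f_\mu(o)=1,\qquad f_\mu(\exp(H)\nu)=e^{i\mu(H)}f_\mu(\nu)\quad(H\in\fa,\ \nu\in M).
\end{align}
On a sphere, these are the functions $(\nu_1\pm i\nu_2)^k$. They are a classical tool in harmonic analysis on compact symmetric spaces; see \citet{Cl:1988}. The next lemma, proved in the appendix, lifts certain local maxima from the torus $A$ to $M$.

\begin{lemma} \label{lem:hessian}
Let $\mu_1,\dots,\mu_n\in\Lambda$ span $\fa^*$, and let $c_1,\dots,c_n\in\C$. Suppose that, for some $H_0\in\fa$, the numbers $z_j=c_je^{i\mu_j(H_0)}$ satisfy
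\[
\re z_j>0\quad\text{for all }j,\qquad \sum_{j=1}^n(\im z_j)\,\mu_j=0.
\]
Then $\exp(H_0)o$ is a nondegenerate local maximizer of $\re\sum_jc_jf_{\mu_j}$ on $M$.
\end{lemma}

\subsection{Proof of the classification}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\noindent\emph{Preliminary observation.}
Let $B$ be a frame. In the coordinates of the basis $\theta_1,\dots,\theta_r$, the set $\conv B$ is the unit ball of the $\ell^1$-norm. Therefore
\begin{align} \label{cross}
\Lambda\cap\conv(W\lambda)\subset W\lambda\cup\{0\}\subset B\cup\{0\}\qquad\text{for }\lambda\in B.
\end{align}
By \eqref{freq} and the invariance of $V_\lambda$, the real and imaginary parts of all functions in $V_\lambda$ belong to $V_B$ whenever $\lambda\in B$ is dominant.

\begin{enumerate}[label=(\alph*)]
\item \emph{Sufficiency.}

Let $R_P\in V_B$ and $\nu,\nu'\in T(P)$. Choose $g$ with $\nu,\nu'\in gA$. By \eqref{sinusoids}, the restriction of $R_P$ to $gA$ is a sum of $r$ sinusoids in separate circle coordinates. Its minimizers form a product of points and full circles. This connected set contains $\nu$ and $\nu'$ and lies in $T(P)$. Hence $T(P)$ is connected.

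\medskip
\emph{Necessity.}

Let $L$ be unimodal. By Lemma~\ref{lem:linear}, Proposition~\ref{prop:equiv} and \eqref{closure}, $m(-f)=1$ for every $f\in V$. In particular,
\begin{align} \label{one-max}
\text{no function in }V\text{ has two nondegenerate local maximizers.}
\end{align}
The complexification of $V$ is the closed sum of the constants and the spaces $V_\lambda$, where $\lambda$ runs through a set $S$ of nonzero dominant elements. Put $E=\bigcup_{\lambda\in S}W\lambda$. Then $\re(cf_\mu)\in V$ for all $\mu\in E$ and $c\in\C$. The set $E$ is $W$-invariant. It satisfies $E=-E$, because the complexification is closed under conjugation.

Moreover, $E$ spans $\fa^*$. Otherwise some $H\neq0$ would be annihilated by $E$. By \eqref{freq}, all functions in $V$ would then be constant along $\exp(tH)o$, although $L$ is separating.

\medskip
\emph{Step 1: every real basis $\mu_1,\dots,\mu_r\in E$ of $\fa^*$ is a $\Z$-basis of $\Lambda$.}

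Let $\Gamma'=\{H:\mu_j(H)\in2\pi\Z\text{ for all }j\}$, so that $\Gamma\subset\Gamma'$. For $H_0\in\Gamma'$, Lemma~\ref{lem:hessian} applies with $c_j=z_j=1$. Hence $\re(f_{\mu_1}+\dots+f_{\mu_r})$ has a nondegenerate local maximum at each point of $\Gamma'/\Gamma\subset A$. By \eqref{one-max}, $\Gamma'=\Gamma$. Passing to dual lattices proves the claim.

\medskip
\emph{Step 2: $E=\{\pm\mu_1,\dots,\pm\mu_r\}$ for such a basis.}

Suppose that $E$ contains a further element $\mu_0=\sum_jn_j\mu_j$. The $n_j$ are integers by Step~1. If $n_j\ne0$, then replacing $\mu_j$ by $\mu_0$ gives another real basis in $E$, and Step~1 forces $|n_j|=1$. Since $E=-E$, we may change signs and renumber to obtain
\[
\mu_0+\mu_1+\dots+\mu_k=0,\qquad 2\le k\le r .
\]
Consider the function
\[
f=\re\big(-f_{\mu_0}+f_{\mu_1}+\dots+f_{\mu_r}\big)\in V .
\]
For either choice of sign in $\varphi=\pm\pi/(k+1)$, define $H_0$ by $\mu_j(H_0)=\varphi$ for $1\le j\le k$ and $\mu_j(H_0)=0$ for $j>k$. In the notation of Lemma~\ref{lem:hessian},
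\[
z_0=-e^{-ik\varphi}=e^{i\varphi},\qquad z_1=\dots=z_k=e^{i\varphi},\qquad z_j=1\quad(j>k).
\]
All real parts are positive, because $|\varphi|\le\pi/3$. Furthermore,
\[
\sum_j(\im z_j)\mu_j=\sin\varphi\,(\mu_0+\dots+\mu_k)=0 .
\]
Thus both signs give nondegenerate local maximizers of $f$. They are distinct, since $f_{\mu_1}$ takes the values $e^{\pm i\pi/(k+1)}$ there. This contradicts \eqref{one-max}.

\medskip
By Steps 1 and 2, $E$ is a frame. The preliminary observation gives $V\subset V_E$.

\item \emph{Location losses.}

Let $L$ be a unimodal invariant location loss. By (a), the restriction of $L(o,\cdot)$ to $A$ has the form \eqref{sinusoids}. Its unique minimizer is $o$, so $b_j=0$ and $a_j<0$ for all $j$. This is \eqref{main-loss}. The weights are constant on orbits because $W$ is induced by elements of $K$.

Conversely, let a frame $B$ and weights be given. For dominant $\lambda\in B$, put
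\[
D_\lambda(go)=\tfrac12\|gv_\lambda-v_\lambda\|^2=1-\re\langle gv_\lambda,v_\lambda\rangle .
\]
This function is $K$-invariant and belongs to $V_B$. By \eqref{cross},
\[
D_\lambda(\exp(H)o)=\|v_{\lambda,\lambda}\|^2\sum_{\mu\in W\lambda}\big(1-\cos\mu(H)\big),
\]
since $\|v_{\lambda,\mu}\|$ is constant on $W\lambda$. Let $w_\lambda$ be the weight attached to $\pm\lambda$, and define
\[
\beta_\lambda=\frac{w_\lambda}{2\|v_{\lambda,\lambda}\|^2},\qquad
\Phi(go)=\big(\sqrt{\beta_\lambda}\,gv_\lambda\big)_{\lambda},
\]
where $\lambda$ runs through the dominant elements of $B$. The orbits $W\lambda$ partition $B$, and $B$ contains each $\theta_j$ with both signs. Therefore
\[
\tfrac12\|\Phi(o)-\Phi(\exp(H)o)\|^2=\sum_\lambda\beta_\lambda D_\lambda(\exp(H)o)=\sum_{j=1}^rw_j\big(1-\cos\theta_j(H)\big).
\]
The right-hand side vanishes only for $H\in\Gamma$. Since $M=KA$, the equivariant map $\Phi$ is injective, hence an embedding. Thus $c+\frac12\|\Phi(x)-\Phi(\nu)\|^2$ is an invariant location loss that satisfies \eqref{main-loss}. It is unimodal by (a).

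\item \emph{Existence.}

By (a) and (b), such a loss exists if and only if a frame exists.

\item \emph{Uniqueness.}

If $W$ is irreducible, its invariant inner product is unique up to a factor. A frame is orthonormal for one of these inner products, so it is the set of shortest nonzero vectors of $\Lambda$. Irreducibility also implies that $W$ permutes the pairs $\pm\theta_j$ transitively, so all weights are equal. \qedhere
\end{enumerate}
\end{proof}

\begin{example}[Spaces with a frame]
On a sphere, $r=1$ and $\theta_1$ is the angle, so \eqref{main-loss} gives the spherical mean. On real, complex and quaternionic Grassmannians, the $\theta_j$ are twice the usual principal angles, and \eqref{main-loss} gives the mean based on projection matrices. This includes axial data and planar shapes. On $SO(n)$, $U(n)$ and $Sp(n)$, the rotation angles form a frame and give the Frobenius mean. On a flat torus, $W$ is trivial and every basis of $\Lambda$ yields a frame. Thus the unimodal invariant location losses on a torus are the weighted sums of circular losses, up to an integer change of coordinates.
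\end{example}

\begin{example}[Spaces without a frame]
A cubic lattice of rank $r$ has $2r$ shortest vectors. The unit lattice of $SU(n)$ is the root lattice $A_{n-1}$, which has $n(n-1)$. For $\mathrm{Spin}(n)$ and for oriented Grassmannians, it is a multiple of $D_r$, which has $2r(r-1)$. Hence there is no unimodal invariant separating loss on
\begin{itemize}
\item $SU(n)$ for $n\ge3$, or $\mathrm{Spin}(n)$ for $n\ge6$;
\item the space of oriented $k$-planes in $\R^n$ for $3\le k\le n-3$.
\end{itemize}
The same holds for the five exceptional groups, whose Weyl groups have more than $2^rr!$ elements. On groups, invariance here means invariance under both left and right translations.
\end{example}

\subsection{Applications and open questions}

First, the freedom in the choice of $\X$ gives a characterization of principal components and of Procrustes fitting.

\begin{corollary} \label{cor:pca}
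Let $n\ge3$, and let $\rho:[0,\infty)\to\R$ be continuous and strictly increasing. Consider either of the following problems.
\begin{enumerate}[label=(\roman*)]
\item $\nu$ is a $k$-dimensional subspace of $\R^n$ with $1\le k<n$, and $L(x,\nu)=\rho(\dist(x,\nu))$ for $x\in\R^n$.
\item $\nu\in SO(n)$, and $L((x,y),\nu)=\rho(\|y-\nu x\|)$ for $x,y\in\R^n$.
\end{enumerate}
The criterion is free of non-global local minima for all samples if and only if $\rho(t)=a+bt^2$ with $b>0$.
\end{corollary}

\begin{proof}
Both losses are separating. They are invariant under $SO(n)$ and $SO(n)\times SO(n)$, respectively. The proof of Proposition~\ref{prop:equiv} shows that if (b) there fails, then it fails on an open set of weights, and hence for an unweighted sample with repetitions. So the stated property is equivalent to unimodality.

The frame in the first example of this section is the only one. This follows from Theorem~\ref{thm:main}(d), except for planes in $\R^4$ and for $SO(4)$. In these two cases $\Lambda=\Z^2$, and $W$ is generated by $-I$ and the exchange of coordinates. A frame generates $\Z^2$, so it contains some $(p,q)$ with $|p|\ne|q|$. It then contains $(q,p)$, and $p^2-q^2=\pm1$ shows that it is the standard frame.

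For quadratic $\rho$, the loss is affine in the projection matrix or rotation matrix, so it has the form \eqref{sinusoids}. Conversely, let $L$ be unimodal, and let $\|x\|=s$. In (i), start from a subspace containing $x$ and tilt the direction of $x$ out of it by the angle $\theta_1/2$. In (ii), take $y=x$ and rotate by $\theta_1$ in a plane containing $x$. By Theorem~\ref{thm:main}(a), the function $\rho(s|\sin(\theta_1/2)|)$, respectively $\rho(2s|\sin(\theta_1/2)|)$, is affine in $\cos\theta_1$. Thus $\rho(t)$ is affine in $t^2$ on $[0,s]$, for every $s>0$.
\end{proof}

Second, Theorem~\ref{thm:rank} gives obstructions on spaces that are not symmetric. Crystal orientations are points of $SO(3)/K$ with $K$ finite \citep{AJS:2018}. Suppose that $K$ contains a rotation of order $k\geq2$. A $K$-fixed spherical harmonic of degree less than $k$ is fixed by all rotations about that axis. A separating loss must therefore involve a degree of at least $k$, so $\dim V\ge2k+2$. By \eqref{kuiper}, $m(L)\ge(k+1)/5$. In particular, hexagonal crystals admit no unimodal invariant location loss.

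Two questions are not settled here. On homogeneous spaces that are not symmetric, such as most Stiefel and flag manifolds, Theorem~\ref{thm:rank} reduces the classification to representations of bounded dimension, but we have not determined which of them occur. Without invariance, Example~\ref{ex:sphere} shows that the class of unimodal losses can be large, and we do not know which closed manifolds carry a unimodal location loss at all.

\appendix
\section{Proofs of Proposition~\ref{prop:equiv} and Lemma~\ref{lem:hessian}}

\begin{proof}[Proof of Proposition~\ref{prop:equiv}]
Assume (c), and let $f\in\cC$. If $\{f\le c\}$ were the union of two disjoint nonempty compact sets, neighbourhoods of them with disjoint closures would be two wells. This contradicts \eqref{closure}. The last assertion and (a) follow.

Next, suppose that $\nu$ is a non-global local minimizer of $R_P$. Choose a small open ball $U$ around $\nu$ with $R_P\ge R_P(\nu)$ on $\overline U$. For small $\varepsilon>0$, both $U$ and $M\setminus\overline U$ are wells of $R_P+\varepsilon h_\nu\in\cC$. Hence (c) implies (b).

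Now assume that (c) fails, so that some $f=R_P$ has disjoint wells $U$ and $U'$. Let $\nu\in U$ and $\nu'\in U'$ minimize $f$ on the respective closures, labelled so that $f(\nu')\le f(\nu)$. Note that $\nu'\notin\overline U$. For small $\varepsilon>0$, the function $f_0=f+\varepsilon h_{\nu'}$ satisfies
\begin{align} \label{strict}
f_0(\nu)<\min_{\partial U}f_0,\qquad f_0(\nu')<\min_{\overline U}f_0 .
\end{align}
These inequalities persist under small uniform perturbations. They therefore hold for some $R_{P'}$ with $P'\in\cP$, and also after small changes of the weights of $P'$. Such a criterion has a non-global local minimizer in $U$, so (b) fails.

Finally, put $f_1=f_0+sh_\nu$, with $s$ so large that $f_1(\nu)<\min_{M\setminus U}f_1$. We also have $f_1(\nu)<\min_{\partial U}f_1$. Replace $f_0$ and $f_1$ by functions $c_j+t_jR_{P_j}$, with $t_j>0$, so close to them that all these strict inequalities remain valid. Then each $f_t=(1-t)f_0+tf_1$ has the same minimizers as some $R_{Q_t}$ with $Q_t\in\cP$. None of these minimizers lies on $\partial U$, because $f_t(\nu)<\min_{\partial U}f_t$.

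The set of $t\in[0,1]$ for which $T(Q_t)$ meets $\overline U$ is closed and contains $1$. The set of $t$ for which $T(Q_t)$ meets $M\setminus U$ is closed and contains $0$. The two sets cover $[0,1]$, so they have a common point $t$. For this $t$, the set $T(Q_t)$ is disconnected, so (a) fails.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hessian}]
For a restricted root $\alpha$, let
\[
\fg_\alpha=\{Z\in\fg_\C:\ [H,Z]=i\alpha(H)Z\text{ for all }H\in\fa\},\qquad
\fp_\alpha=\fp\cap(\fg_\alpha+\fg_{-\alpha}).
\]
Every $X\in\fp$ decomposes as $X=H+\sum_\alpha X_\alpha$, with $H\in\fa$, $X_\alpha\in\fp_\alpha$, and one term for each pair $\pm\alpha$. We claim that
\begin{align} \label{taylor}
f_\mu(\exp(X)o)=1+i\mu(H)-\tfrac12Q_\mu(X)+O(\|X\|^3),
\end{align}
where
\[
Q_\mu(X)=\mu(H)^2+\sum_\alpha|\langle\mu,\alpha\rangle|\,\|X_\alpha\|^2 .
\]

Let $\mu\in W\lambda$, and write $\ell=\ell_\mu$ and $v=v_\lambda$. Choose the positive roots so that $\langle\mu,\alpha\rangle\ge0$ for $\alpha>0$. Then $\|\mu+\alpha\|>\|\lambda\|$, so $\mu+\alpha$ is not a weight. Hence
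\[
\ell\circ Z=0\qquad\text{for }Z\in\fg_{-\alpha},\ \alpha>0 .
\]
For any root vector $Z\in\fg_\alpha$, we have $\sigma Z\in\fg_{-\alpha}$ and $Z+\sigma Z\in\fk_\C$, so $Zv=-(\sigma Z)v$. It follows that $\ell(Zv)=0$ for root vectors of either sign.

Write $X_\alpha=Z_\alpha+Z_{-\alpha}$ with $Z_{\pm\alpha}\in\fg_{\pm\alpha}$. Since $\sigma X_\alpha=-X_\alpha$, we have $Z_{-\alpha}=-\sigma Z_\alpha$, and thus $Z_\alpha v=Z_{-\alpha}v$. Put $Z_\pm=\sum_{\alpha>0}Z_{\pm\alpha}$ and $Y=Z_++Z_-$. Then $\ell(Yv)=0$, and therefore $\ell(Xv)=i\mu(H)$.

For the second order, $\ell(H^2v)=-\mu(H)^2$ and $\ell(HYv)=i\mu(H)\ell(Yv)=0$. Also $\ell(YHv)=\ell(HYv)=0$, because $[H,Y]\in\fk$. Furthermore,
\[
\ell(Y^2v)=2\,\ell(Z_+Z_-v)=2\sum_{\alpha,\beta>0}\ell\big([Z_\alpha,Z_{-\beta}]v\big).
\]
For $\alpha\ne\beta$, the commutator is a root vector or zero, and its term vanishes. The element $[Z_\alpha,Z_{-\alpha}]$ commutes with $\fa$ and changes sign under $\sigma$, so it lies in $\fa_\C$. For $H'\in\fa$, the complex bilinear extension of the inner product gives
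\[
\langle[Z_\alpha,Z_{-\alpha}],H'\rangle=\langle[H',Z_\alpha],Z_{-\alpha}\rangle=\tfrac i2\,\alpha(H')\,\|X_\alpha\|^2 .
\]
Consequently, $2\,\ell([Z_\alpha,Z_{-\alpha}]v)=-\langle\mu,\alpha\rangle\|X_\alpha\|^2$. Altogether $\ell(X^2v)=-Q_\mu(X)$, which proves \eqref{taylor}.

Let $f=\re\sum_jc_jf_{\mu_j}$. By \eqref{eigen} and \eqref{taylor},
\[
f(\exp(H_0)\exp(X)o)=\sum_j\re z_j-\sum_j(\im z_j)\mu_j(H)-\frac12\sum_j(\re z_j)\,Q_{\mu_j}(X)+O(\|X\|^3).
\]
The linear term vanishes by assumption. Since the $\mu_j$ span $\fa^*$, no nonzero $H$ is annihilated by all of them, and no root is orthogonal to all of them. As $\re z_j>0$, the quadratic term is negative definite on $\fp$.
\end{proof}

\end{document}
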